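# The Optimal Tradeoff Between Sketch Length and Column Sparsity of Compressed Sensing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Nachin [Nac10] proved that deterministic $\ell_1/\ell_1$ recovery from $O(k\log(n/k))$ measurements needs $\Omega(\log(n/k))$ nonzero entries per column, and asked how the two parameters trade off. We determine the exponent of this tradeoff. For every fixed column sparsity $s\ge3$, every $\delta>0$, every large constant approximation factor and all $k\ge\mathrm{polylog}(n)$, the shortest sketch has length between $\Omega(k(n/k)^{2/s-\delta})$ and $O(k(n/k)^{2/s+\delta})$. The lower bound holds for arbitrary real matrices and arbitrary recovery algorithms. The earlier volume argument stops at the exponent $1/s$.

## 1 Introduction

How short can a sketch be if each coordinate of the signal may affect only a few measurements? In compressed sensing, a signal $x\in\mathbb R^n$ is represented by its *sketch* $Ax$, where $A$ has $m\ll n$ rows. The number $s$ of nonzero entries per column of $A$ is a resource in its own right. In a data stream, it is the number of counters changed by an update. In a measuring device, it is the number of sensors to which one input is wired. See [GI10] for a survey.

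In the **stable sparse recovery problem**, we are given $Ax$ and must find $\hat x$ with

$$\|x-\hat x\|_1\le C\cdot \mathrm{Err}_k(x). \tag{1}$$

Here $\mathrm{Err}_k(x)$ is the $\ell_1$ distance from $x$ to the nearest *$k$-sparse* vector, that is, a vector with at most $k$ nonzero entries.

For constant $C$ the optimal sketch length is $\Theta(k\log(n/k))$ [BGI+08], [BIPW10]. At this length the optimal column sparsity is $\Theta(\log(n/k))$ [BGI+08], [Nac10]. Nachin closes his paper by asking for the tradeoff between the two. The known arguments show that the sketch length behaves like $k(n/k)^{\Theta(1/s)}$, which leaves a polynomial gap for every fixed $s$.

Informally, **our main result is that the right exponent is $2/s$**. For example, four nonzero entries per column force a sketch length of essentially $\sqrt{kn}$, whereas the volume argument of [Nac10] gives at most $k^{3/4}n^{1/4}$. Real entries give no advantage over 0-1 entries in this exponent. They do give an advantage when only exactly sparse signals have to be recovered.

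### 1.1 Formal definitions and results

Logarithms are to base 2, and $C\ge1$.

**Definition 1.** A matrix has *column sparsity* $s$ if none of its columns has more than $s$ nonzero entries.

**Definition 2.** A *$C$-approximate deterministic $\ell_1/\ell_1$ recovery algorithm* is a pair $(A,\mathcal A)$, consisting of a real $m\times n$ matrix and an arbitrary map, such that $\hat x=\mathcal A(Ax)$ satisfies (1) for all $x$.

**Theorem 1.** *For every $\delta>0$ there is a $B$ with the following property. Let $(A,\mathcal A)$ be a $C$-approximate deterministic $\ell_1/\ell_1$ recovery algorithm, where $A$ is a real $m\times n$ matrix with column sparsity $s\ge2$. Put $L=m/k$ and $\Gamma=s^{\log\log L}$. If $k\ge\Gamma^B$ and $L\ge\max\{4,(C\Gamma)^B\}$, then*

$$\frac nk\le\Big(\frac mk\Big)^{(1/2+\delta)s}.$$

Nothing is assumed about the size or precision of the entries of $A$, its condition number, or its tolerance to measurement noise. Both $s$ and $C$ may grow with $n$.

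**Corollary 1.** *Fix $s\ge2$, $C$ and $\delta>0$. There is a constant $c$ such that, for $(\log n)^c\le k\le n$, every $C$-approximate deterministic $\ell_1/\ell_1$ recovery algorithm with column sparsity $s$ has $m=\Omega(k(n/k)^{2/s-\delta})$.*

**Definition 3.** A *deterministic exact recovery algorithm* is a pair $(A,\mathcal A)$ with $\mathcal A(Ax)=x$ for all $k$-sparse $x$.

For 0-1 matrices, the combinatorial part of our proof gives the same exponent already for exact recovery.

**Theorem 2.** *Let $(A,\mathcal A)$ be a deterministic exact recovery algorithm, where $A\in\{0,1\}^{m\times n}$ has column sparsity $s\ge2$. Suppose $L=m/k\ge1$ and $k\ge40s\log(2sL)$. Then $n/k\le\big(O(sL\log(2sL))\big)^{s/2}$.*

The next theorem shows that both lower bounds have the right exponent.

**Theorem 3.** *For all $s\ge3$, $k\le n$ and $0<\epsilon\le1/3$, there is a $(1+2/\epsilon)$-approximate deterministic $\ell_1/\ell_1$ recovery algorithm with a 0-1 matrix of column sparsity $s$ and $m=O\big(ks(n/k)^{2/((1-\epsilon)s)}\big)$.*

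Finally, Theorem 1 is false for exact recovery. Stability therefore costs a polynomial factor in the sketch length.

**Theorem 4.** *For all $s\ge3$ and $k\le n$, there is a deterministic exact recovery algorithm with a real matrix of column sparsity $s$ and $m=O\big(ks(n/k)^{1/(s-1)}\big)$.*

Theorem 1 is the contribution of this paper. Theorem 2 is a signed variant of the hypergraph Moore bound (see Section 1.3). Theorems 3 and 4 are standard expander arguments with suitable parameters.

### 1.2 Our techniques

The volume argument of [BIPW10], [Nac10] finds many well separated sparse vectors whose sketches lie in one subspace of low dimension. In [Nac10] this subspace is spanned by about $sk$ rows, and each column used must have all $s$ of its entries there. This is where the exponent $1/s$ comes from.

We instead round the entries of $A$ and chain columns together, so that about half of the entries of each new column cancel earlier ones. This needs only about $k(m/k)^{s/2}$ columns. It gives many well separated sparse vectors whose sketches agree up to rounding errors.

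The main difficulty is that rounding errors can carry information. Two rows may differ by a tiny multiple of a useful measurement, which the recovery algorithm obtains by subtracting them. Such near dependencies can involve many rows and can occur at any precision.

We show that many near dependencies force a *cluster*: two small sets of rows that share unusually many columns. Restricting to a cluster of relative size $\alpha$ keeps about an $\alpha$ fraction of the columns. It also shrinks the range of two entries by a factor $\alpha$ each. The number of columns needed for chaining depends on the square root of each range, so it too falls by a factor $\alpha$. Thus, exactly at the density we care about, clusters can be removed almost for free.

When no cluster remains, every small error is the sketch of a small signal, up to a subspace of low dimension. The volume argument is then applied inside that subspace.

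### 1.3 Related work

The closest work is [Nac10]. Indyk and Razenshteyn [IR13] prove sparsity lower bounds for matrices with the $\ell_1$ restricted isometry property. Larsen, Nelson and Nguyễn [LNN15] prove an update time bound of the same form as Nachin's for nonadaptive streaming algorithms. These results do not determine the constant in the exponent. The much larger sparsity bounds of [Cha08], [NN13] concern the $\ell_2$ restricted isometry property, which recovery does not require.

The exponent $s/2$ is familiar from short linear dependencies among sparse vectors over small finite fields. Naor and Verstraëte [NV08] treated very short dependencies. Feige [Fei08] conjectured the full tradeoff over $\mathbb F_2$, now called the hypergraph Moore bound. It was proved up to logarithmic factors in [GKM22], [HKM23], using the Kikuchi graphs of [WEM19]. Related ideas give cell probe lower bounds for small words [KPI25]. Our Lemma 4 adapts the bucketing and edge deletion arguments of [HKM23]. By Theorem 4, the literal analogue of the Moore bound fails over $\mathbb R$. Theorem 1 restores it for approximate dependencies.

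We also borrow the following ideas. The link between large eigenvalues and small nonexpanding sets is due to Arora, Barak and Steurer [ABS10]. The ordering trick in Lemma 7 is from [Hay06]. Matrix scaling was used to prove rank bounds in [BDWY11], and scaling by an optimal assignment appears in [ON96]. Lemma 8 is a form of the $\ell_1$ quotient property [Woj10], and its repeated averaging resembles the tree vectors of [GMM22].

## 2 Properties of compressed sensing matrices

**Definition 4.** A matrix $A$ is *$(k,C)$-stable* if $\|x\|_1\le C\|z\|_1$ whenever $x$ is $k$-sparse and $Ax=Az$. Here $k$ need not be an integer.

The proof of Theorem 1 uses the recovery algorithm only through the following variant of [Nac10, Lemma 2].

**Lemma 1.** *The matrix of a $C$-approximate deterministic $\ell_1/\ell_1$ recovery algorithm is $(k,C+1)$-stable.*

*Proof.* If $x$ is $k$-sparse and $Ax=Az$, the algorithm outputs $x$ on this sketch. Applying (1) to $z$ gives $\|z-x\|_1\le C\|z\|_1$. □

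Stability is preserved by deleting columns, and by any change that does not enlarge the kernel. In particular we may add rows, rescale rows, delete zero rows, or *split* a row into several rows whose sum it is.

**Definition 5.** A row and a column *meet* if their common entry is nonzero. A matrix is *$d$-partite* if its rows are divided into parts $R_1,\dots,R_d$ and every column meets exactly one row of each part.

**Lemma 2.** *Let $A$ be a $(k,C)$-stable $m\times n$ matrix.*

*(a) If $A$ has column sparsity $s$, there is an $s$-partite $(k,C)$-stable matrix with $n$ columns and at most $m+1$ rows per part.*

*(b) If $A$ is $d$-partite with $d\ge2$ and $n\ge2|R_1|$, there is a $(2d-2)$-partite $(k/2,2C)$-stable matrix with at least $n/4$ columns. Its parts are two copies of each of $R_2,\dots,R_d$.*

*Proof.* (a) Split every row into $s$ copies, and put the $t$-th nonzero entry of each column in the $t$-th copy. Add one row to part $t$, with a one in each column that has fewer than $t$ nonzero entries.

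(b) For each $r\in R_1$, pair up the columns meeting $r$, leaving out at most one. This gives at least $n/4$ disjoint pairs. Order each pair $(i,j)$ so that $|A_{ri}|\le|A_{rj}|$, and let $T$ be the matrix with columns $e_i-(A_{ri}/A_{rj})e_j$. The map $T$ at most doubles the size of the support, and $\|x\|_1\le\|Tx\|_1\le2\|x\|_1$. Hence $AT$ is $(k/2,2C)$-stable. Its rows in $R_1$ vanish. Split each other row into the contributions of the first and of the second members of the pairs. □

The next lemma chooses the scale at which we will round.

**Lemma 3.** *Let $A$ be $d$-partite, and let $b_r$ be positive integers such that each row $r$ meets at least $db_r$ columns. One can rescale the rows and choose disjoint sets of columns $I_r$, with $|I_r|=b_r$, so that:*

*(a) if $j\in I_r$, then $|A_{rj}|\ge1$ and $|A_{rj}|\ge|A_{r'j}|$ for all $r'$;*

*(b) the remaining columns, which we call free, have all their entries in $[-1,1]$.*

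*Proof.* Take a variable $y_{rj}\ge0$ for each nonzero entry. Maximize $\sum y_{rj}\log|A_{rj}|$ subject to $\sum_jy_{rj}=b_r$ and $\sum_ry_{rj}\le1$. Spreading $b_r$ evenly over the columns meeting $r$ is feasible. This is a bipartite assignment problem, so it has an integral optimum, which defines the sets $I_r$.

By duality there are reals $u_r$ and $v_j\ge0$ with $\log|A_{rj}|\le u_r+v_j$. Complementary slackness gives equality when $j\in I_r$, and $v_j=0$ when $j$ is free. Multiply row $r$ by $2^{-u_r}$. □

## 3 Deterministic lower bound for general matrices

This section proves Theorem 1.

### 3.1 A packing with equal marginals

The following lemma takes the place of the Gilbert–Varshamov bound in [Nac10]. Given words $c_1,\dots,c_N\in\Sigma_1\times\dots\times\Sigma_d$, not necessarily distinct, the *marginals* of $x\in\mathbb R^N$ are the sums $\sum_{j:\,c_j(t)=\tau}x_j$ for $t\in[d]$ and $\tau\in\Sigma_t$.

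**Lemma 4.** *Let $1\le q\le J$ be integers, and let $|\Sigma_t|\ge q$ for all $t$. Suppose that*

$$N\ge4\max_t|\Sigma_t|\qquad\text{and}\qquad N\ge4^{d+6}J\prod_t\big(|\Sigma_t|/q\big)^{1/2}.$$

*Then there is a set $\mathcal X\subset\{0,\pm1\}^N$ of $2J$-sparse vectors, with identical marginals and pairwise $\ell_1$ distances greater than $2J$, such that*

$$|\mathcal X|\ge2^J\prod_t\big(2e|\Sigma_t|/q\big)^{-q}.$$

*Proof.* Put $p_t=q/|\Sigma_t|$ and $p_U=\prod_{t\in U}p_t$. Assume that $\Sigma_1$ is a largest alphabet.

*Buckets.* For $1\in Z\subset[d]$, let $\lambda_Z=p_Z/p_{[d]}^{1/2}$. A *bucket of type $Z$* is a set of $\lceil\lambda_Z\rceil+1$ indices whose words agree on $Z$. Repeatedly remove a bucket from $[N]$, always with $|Z|$ as large as possible. When no bucket remains, the number of indices left is at most

$$|\Sigma_1|(\lambda_{\{1\}}+1)=q\,p_{[d]}^{-1/2}+|\Sigma_1|\le N/2.$$

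So for some type $Z$, the removed buckets of that type contain at least $N/2^d$ indices. Keep only these buckets, and write $\lambda=\lambda_Z$. Note that $\lambda_{Z\cup U}=\lambda p_U$ for $U$ disjoint from $Z$. By the greedy rule, for every such $U$, including the empty set,

$$\text{at most }\lambda p_U+2\text{ words of a bucket take any given values on }U. \tag{2}$$

Divide $[d]\setminus Z$ into two sets $H,H'$ by adding the coordinates one at a time to the side whose product is larger. This keeps $p_H/p_{H'}$ in $[p_1,1/p_1]$. Since $p_Z\le p_1$, we get

$$\lambda p_H=(p_Zp_H/p_{H'})^{1/2}\le1,\qquad\lambda p_{H'}\le1. \tag{3}$$

*States and moves.* A *state* $\omega$ consists of a list $\omega_t\in\Sigma_t^q$ for each $t\notin Z$. A *move* $(i,j,a)$ consists of distinct indices $i,j$ from one bucket, and a position $a_t\in[q]$ for each $t\notin Z$. It is *available* at $\omega$ if

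$$\omega_t(a_t)=c_i(t)\ \text{ for }t\in H,\qquad\omega_t(a_t)=c_j(t)\ \text{ for }t\in H'.$$

Making the move overwrites these symbols with $c_j(t)$ for $t\in H$ and with $c_i(t)$ for $t\in H'$. The move $(j,i,a)$ is then available and reverses it. The average number of moves available at a uniformly random state is at least

$$Y:=\frac N{2^d}\,\lambda\,p_Hp_{H'}=\frac N{2^d}\,p_{[d]}^{1/2}\ge4^6\,2^dJ.$$

Condition a uniformly random state on the availability of $(i,j,a)$. Let $F$ count the choices of $i'$ in the same bucket and positions $(a'_t)_{t\in H}$ such that $\omega_t(a'_t)=c_{i'}(t)$ for all $t\in H$. Group these choices by the set $U=\{t\in H:a'_t=a_t\}$. By (2) and (3),

$$\mathbb EF\le\sum_{U\subset H}(\lambda p_U+2)\,p_{H\setminus U}\le3\cdot2^{|H|}.$$

The corresponding count $F'$ for $H'$ is independent of $F$ and has mean at most $3\cdot2^{|H'|}$. At most $FF'$ moves from this bucket are available, and $\mathbb EFF'\le9\cdot2^d$.

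Call an available move *crowded* at $\omega$ if more than $36\cdot2^d$ moves from its bucket are available there. By Markov's inequality, at most a quarter of all pairs (state, available move) are crowded. Discard these pairs and their reverses. At least $Y/2$ moves per state remain on average.

Now repeatedly delete any state with fewer than $Y/4$ remaining moves, together with the moves into and out of it. Each deletion removes fewer than $Y/2$ pairs, so some states survive. At every surviving state, the remaining moves come from at least $Y/(144\cdot2^d)\ge17J$ different buckets.

*The walk.* Start at a fixed surviving state and take $J$ steps. At each step, choose uniformly among the unused buckets that have a remaining move at the current state, and make such a move $(i,j,a)$. Let $x$ be the sum of the $J$ vectors $e_i-e_j$. Then $x\in\{0,\pm1\}^N$ is $2J$-sparse.

For $t\in Z$, the marginals of $x$ vanish. For $t\notin Z$, they telescope: up to a sign, they are the difference between the symbol counts of the first and last lists $\omega_t$. A list has at most $\binom{|\Sigma_t|+q-1}{q}\le(2e|\Sigma_t|/q)^q$ possible vectors of counts. Hence some value of the marginals has probability at least $\prod_t(2e|\Sigma_t|/q)^{-q}$.

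Fix any outcome $x_0$ of the walk. Whatever the past, a step uses one of the $J$ buckets of $x_0$ with probability at most $1/16$. If $\|x-x_0\|_1\le2J$, then at least $J/2$ steps do so. Therefore

$$\Pr\big[\|x-x_0\|_1\le2J\big]\le2^J16^{-J/2}=2^{-J}.$$

Let $\mathcal X$ be a maximal set of outcomes with the most likely marginals and with pairwise distances greater than $2J$. The balls of radius $2J$ around its elements cover all outcomes with these marginals. This gives the bound on $|\mathcal X|$. □

### 3.2 Removing clusters

For the rest of the proof, assume the hypotheses of Theorem 1 and suppose, for contradiction, that $n>kL^{(1/2+\delta)s}$. We may assume $\delta\le1/2$. Set

$$K=2^{2/\delta},\qquad\eta=\delta/8,\qquad\beta=\frac{\delta}{32K},\qquad q=\big\lceil k/\Gamma^{\beta B}\big\rceil.$$

Then $q\le k$ and

$$k/L^\beta\le q\le2k/\Gamma^{\beta B}. \tag{4}$$

Implicit constants depend only on $\delta$, and in particular not on $B$. Note that $\Gamma\ge\max\{s,\log L\}$. By taking $B$ large, we can make $L^\beta$ exceed any given quantity of the form $C\,\Gamma^{O(1)}$. We use this freely.

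We work with $d$-partite matrices together with numbers $L_t\ge1$ such that $|R_t|\le qL_t$. Part $t$ is *small* if $L_t=1$, and *large* otherwise. A row $r\in R_t$ has measure $\mu(r)=1/(qL_t)$. The number of columns is denoted by $N$.

A *cluster* consists of a number $\alpha\in[L^{-\beta},1/2]$ and subsets $X,Y$ of two different large parts, such that $\mu(X)+\mu(Y)\le\alpha$ and at least $\alpha^{1+\eta}N$ columns meet both $X$ and $Y$.

**Lemma 5.** *There is a $d$-partite $(k/K,2KC)$-stable matrix with no cluster, such that $d\le Ks$, all $L_t\le L^2$, and*

$$N\ge L^{16\beta d}\,q\prod_tL_t^{1/2},\qquad N\ge L^{16\beta}\,q\max_tL_t. \tag{5}$$

*Proof.* Put $D=L^{\delta/2}$. We track the quantities

$$V=\prod_tL_t^{1/2},\qquad\sigma=\frac N{qV},\qquad\Delta=\frac N{q\max_tL_t}.$$

Begin with the matrix given by Lemmas 1 and 2(a). By (4) we may take $L_t=L^{1+2\beta}$ for all $t$. Initially $V\le L^s$ and $\sigma\ge L^{(\delta-\beta)s}$. Also $\Delta\ge\sigma$, because $s\ge2$. Repeat the following steps until neither applies.

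1. If $\Delta<D$, *eliminate* a part with the largest $L_t$ by Lemma 2(b). The copies of the other parts keep their numbers $L_t$.
2. Otherwise, if there is a cluster, *restrict* to it. That is, keep only the columns meeting both $X$ and $Y$, delete zero rows, and replace $L_t$ by $\max\{1,\alpha L_t\}$ in the two parts involved.

We show by induction on the number of steps that $\sigma\ge L^{\delta s/2}\ge D^2$ and $\Delta\ge2$ throughout. The second inequality ensures that Lemma 2(b) applies.

Consider an elimination, say of part 1. Just before it, $V/L_1=\Delta/\sigma\le1/D$. The new value of $V$ is

$$\prod_{t\ge2}L_t=V^2/L_1\le\min\{V/D,\ L_1/D^2\}.$$

Hence $\sigma$ is multiplied by at least $D/4\ge1$, and $\max_tL_t$ falls by a factor of at least $D^2=L^\delta$. Afterwards each $L_t$ occurs twice, so $\Delta\ge\sigma$. Since $1\le\max_tL_t\le L^2$, there are at most $2/\delta$ eliminations.

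Now consider a restriction. It leaves $\Delta\ge DL^{-2\beta}\ge2$. There are two cases.

* Neither part becomes small. Then $V$ is multiplied by $\alpha$, and $\sigma$ by at least $\alpha^\eta$. The quantity $V$ never increases and stays in $[1,L^s]$. So all such restrictions together multiply $\sigma$ by at least $L^{-\eta s}=L^{-\delta s/8}$.
* Some part becomes small. Then $\sigma$ is multiplied by at least $L^{-2\beta}$. After $i$ eliminations there are at most $2^is$ parts, so this case occurs at most $2Ks$ times in total. Together these restrictions multiply $\sigma$ by at least $L^{-4\beta Ks}=L^{-\delta s/8}$.

Thus $\sigma\ge L^{(\delta-\beta-\delta/4)s}\ge L^{\delta s/2}$, which completes the induction. The process ends, since each restriction of the first kind at least halves $V$.

The bounds on $d$ and on stability follow from the number of eliminations. At the end $\sigma\ge L^{\delta s/2}\ge L^{16\beta d}$ and $\Delta\ge D\ge L^{16\beta}$, which is (5). □

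From now on the numbers $N$ and $L_t$ are fixed, and a row of part $t$ keeps the measure $1/(qL_t)$.

**Lemma 6.** *By splitting rows and deleting columns, we can obtain a $d$-partite matrix with at least $N/2$ columns and $|R_t|\le2qL_t$, such that:*

*(a) every row $r$ meets between $N\mu(r)/(8d)$ and $2N\mu(r)$ columns;*

*(b) if $X,Y$ lie in different large parts and $w=\mu(X)+\mu(Y)$, then at most $4Nw\max\{w,L^{-\beta}\}^\eta$ columns meet both.*

*Proof.* Split each row $r$ into as few pieces as possible, with disjoint supports of size at most $\lceil N\mu(r)\rceil\le2N\mu(r)$. Part $t$ now has at most $2qL_t$ rows. No cluster is created, since replacing pieces by their original rows would give a cluster before the splitting.

Let $\theta=(2L^{-\beta})^\eta$. Call $(X,Y)$ *tight* if $w<L^{-\beta}$ and at least $\theta wN$ columns meet both sets. The empty pair is tight. For every two large parts, choose a tight pair $(X_0,Y_0)$ in them with the largest $w$.

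No nonempty pair in these parts that is disjoint from $(X_0,Y_0)$ is tight. Otherwise the union of the two pairs would have measure $w'<2L^{-\beta}$ and at least $\theta w'N\ge(w')^{1+\eta}N$ common columns. It would then be either a larger tight pair or a cluster.

Delete the rows of all the chosen pairs, and all columns meeting them. This loses at most $d^2L^{-\beta}N\le N/4$ columns, and gives (b) for $w<L^{-\beta}$. For $L^{-\beta}\le w\le1/2$, (b) holds because there is no cluster. For $w>1/2$, its bound is at least $N$.

Finally, while some row $r$ meets fewer than $N\mu(r)/(8d)$ columns, delete it and those columns. The total measure of the rows is at most $2d$, so this loses at most $N/4$ more columns. □

Apply Lemma 3 to this matrix with $b_r=\lfloor N\mu(r)/(8d^2)\rfloor$, and call the result $A$. It is still $(k/K,2KC)$-stable. By (5), $b_r\ge N\mu(r)/(16d^2)$. Since $\sum_rb_r\le N/4$, at least $N/4$ columns are free.

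### 3.3 Small errors are sketches of small signals

Let $\mathcal R$ be the set of rows in large parts. For $r,r'\in\mathcal R$ in different parts, let $E(r,r')$ be the number of columns meeting both, divided by $N$. For rows in the same part, let $E(r,r')=0$. Define an operator on functions on $\mathcal R$ by

$$(Mf)(r)=\frac1{2d\,\mu(r)}\sum_{r'}E(r,r')f(r').$$

By Lemma 6(a), $\sum_{r'}E(r,r')\le2d\mu(r)$. Thus $M$ has nonnegative entries, is self-adjoint on $L_2(\mu)$, and is a contraction on $L_1(\mu)$, $L_2(\mu)$ and $L_\infty(\mu)$. We write $\|f\|_{\mu,p}$ for these norms.

**Lemma 7.** *There is a positive integer $u=O(\log\log L)$ such that $\|M^uf\|_{\mu,2}=O(1)$ whenever $0\le f\le L^2$ and $\|f\|_{\mu,1}\le1$.*

*Proof.* Put $\gamma=\beta\eta/4$. Suppose that $f\ge0$, $\|f\|_{\mu,1}\le1$ and $\|f\|_{\mu,2}^2\le\rho$, where $1\le\rho\le L^2$. We claim that $g=Mf$ satisfies

$$\|g\|_{\mu,2}^2\le8\rho^{1-\gamma}. \tag{6}$$

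Let $U$ be the set where $f$ or $g$ exceeds $\sqrt\rho$, so that $\mu(U)\le2/\sqrt\rho$. Put $\theta=8\rho^{-2\gamma}$, which is at least $4\max\{2/\sqrt\rho,L^{-\beta}\}^\eta$. Summing Lemma 6(b) over pairs of parts gives

$$\sum_{r,r'\in Z}E(r,r')\le2d\theta\,\mu(Z)\qquad\text{for every }Z\subset U.$$

So every nonempty $Z\subset U$ contains a row $r$ with $\sum_{r'\in Z}E(r,r')\le2d\theta\mu(r)$. Removing such rows one at a time orders $U$ so that $\sum_{r'\succ r}E(r,r')\le2d\theta\mu(r)$ for all $r\in U$. By Cauchy–Schwarz,

$$\sum_{r\prec r'}E(r,r')g(r)f(r')\le\big(2d\theta\|g\|_{\mu,2}^2\big)^{1/2}\big(2d\|f\|_{\mu,2}^2\big)^{1/2}\le2d\sqrt\theta\,\rho.$$

The same bound holds with $f$ and $g$ exchanged. Now

$$\|g\|_{\mu,2}^2=\frac1{2d}\sum_{r,r'}E(r,r')g(r)f(r').$$

The terms with $r,r'\in U$ contribute at most $2\sqrt\theta\rho$. Those with $r\notin U$ contribute at most $\sqrt\rho\,\|Mf\|_{\mu,1}\le\sqrt\rho$, and likewise for those with $r'\notin U$. Since $2\sqrt8+2<8$, this proves (6).

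For $f$ as in the lemma, let $\rho_i=\max\{1,\|M^if\|_{\mu,2}^2\}$, which is at most $L^2$. Iterating (6) gives $\log\rho_u\le3/\gamma+2(1-\gamma)^u\log L$. Take $u=\lceil\gamma^{-1}\log\log L\rceil$. □

For a set $S$ of rows, let $\mathbb R^S$ be the space of vectors supported on $S$.

**Lemma 8.** *There are a number $G=\Gamma^{O(1)}$ and a subspace $W$ of dimension at most $Gq$ with the following property. Let $h$ be any vector indexed by the rows, and let $S$ be the set of its $q$ largest coordinates in absolute value (all coordinates, if there are fewer). Then there is a $z$ with*

$$h-Az\in W+\mathbb R^S\qquad\text{and}\qquad\|z\|_1\le G\|h\|_1.$$

*Proof.* Let $W_0$ be the space of vectors supported on the small parts. Its dimension is at most $2dq$. Define a linear map $Q$ on $\mathbb R^{\mathcal R}$ by

$$Qe_r=\frac1{b_r}\sum_{j\in I_r}\frac{e_j}{A_{rj}}.$$

By Lemma 3(a), $\|Qv\|_1\le\|v\|_1$. Let $Pv$ be the restriction of $v-AQv$ to $\mathcal R$. Then

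$$(I-P)v-AQv\in W_0\qquad\text{for all }v\in\mathbb R^{\mathcal R}. \tag{7}$$

The entries of $P$ within one part vanish, including the diagonal entries. By Lemma 3(a), the others satisfy

$$|P_{r'r}|\le NE(r,r')/b_r\le16d^2E(r,r')/\mu(r).$$

Identify $v\in\mathbb R^{\mathcal R}$ with the function $r\mapsto v_r/\mu(r)$, so that $\|v\|_1=\|v\|_{\mu,1}$. Under this identification, $|Pv|\le32d^3M|v|$ pointwise. Put $\kappa=(32d^3)^u=\Gamma^{O(1)}$.

Call $v$ *flat* if $\|v\|_1\le1$ and $|v_r|\le1/q$ for all $r$. The corresponding function is bounded by $\max_tL_t\le L^2$. So Lemma 7 gives

$$\|M^u|v|\|_{\mu,2}=O(1)\quad\text{and}\quad\|P^uv\|_{\mu,2}=O(\kappa)\qquad\text{for flat }v. \tag{8}$$

Next we bound the Hilbert–Schmidt norm of $P^u$ on $L_2(\mu)$. The vectors $\sqrt{\mu(r)}\,e_r$ form an orthonormal basis. Divide each large part $t$ into at most $3L_t$ blocks of at most $q$ rows. For a block $T$, the vector $q^{-1}\sum_{r\in T}e_r$ is flat. Since $M$ is nonnegative, (8) gives

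$$\sum_{r\in T}\|M^ue_r\|_{\mu,2}^2\le\Big\|M^u\sum_{r\in T}e_r\Big\|_{\mu,2}^2=O(q^2).$$

Therefore

$$\|P^u\|_{HS}^2\le\kappa^2\sum_t\frac{3L_t}{qL_t}\,O(q^2)=O(\kappa^2dq).$$

Let $W_1$ be the span of the left singular vectors of $P^u$ with singular value above $1/2$. Then $\dim W_1=O(\kappa^2dq)$. Let $\Pi$ be the orthogonal projection onto $W_1$ in $L_2(\mu)$, and put $P'=(I-\Pi)P^u$. This operator has norm at most $1/2$. We take $W=W_0+W_1$.

Now let $\|h\|_1=1$, and let $h_0$ be the restriction of $h$ to $\mathcal R\setminus S$. Then $h_0$ is flat and $h-h_0\in W_0+\mathbb R^S$. Put

$$h'=(I-P')^{-1}h_0=h_0+(I-P')^{-1}P'h_0.$$

By (8), the last term has $L_2(\mu)$ norm $O(\kappa)$. Since $\mu(\mathcal R)\le2d$, it follows that $\|h'\|_1=O(\kappa\sqrt d)$. With $v=\sum_{i=0}^{u-1}P^ih'$, we have

$$h_0=(I-P^u)h'+\Pi P^uh'=(I-P)v+\Pi P^uh'.$$

By (7), $h_0-AQv\in W$. So $z=Qv$ works, and $\|z\|_1\le u\kappa\|h'\|_1=\Gamma^{O(1)}$. □

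### 3.4 The volume argument

*Proof of Theorem 1.* Put $C'=2KC$ and $J=\lfloor k/(4K)\rfloor$. By (4),

$$\frac{\Gamma^{\beta B}}{16K}\,q\le J\le L^\beta q. \tag{9}$$

Round the entries of the free columns toward zero to multiples of $L^{-\beta}$. Give each free column a word whose $t$-th symbol records the row of $R_t$ that it meets and the rounded entry there. By Lemma 3(b), at most $2qL_t(2L^\beta+1)$ symbols are needed in position $t$. So we can choose the alphabets with $q\le|\Sigma_t|\le qL_tL^{2\beta}$.

There are at least $N/4$ words. By (5) and (9), the hypotheses of Lemma 4 hold. We obtain a set $\mathcal X$ of $2J$-sparse vectors with entries in $\{0,\pm1\}$, supported on the free columns, with $|\mathcal X|\ge2^JL^{-4dq}$.

These vectors have identical marginals, so the rounded matrix maps all of them to one vector $y_0$. Hence $\|Ax-y_0\|_1\le2JdL^{-\beta}$ for $x\in\mathcal X$. Lemma 8, applied to $h=Ax-y_0$, gives a set $S(x)$ and a vector $z(x)$ with

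$$A(x-z(x))\in y_0+W+\mathbb R^{S(x)},\qquad\|z(x)\|_1\le2JdGL^{-\beta}\le\frac J{2C'}.$$

The matrix has at most $2dqL^2$ rows, so $S(x)$ takes at most $(2edL^2)^q\le L^{3q}$ values. Choose $\mathcal Z\subset\mathcal X$ on which $S(x)$ is constant, with $|\mathcal Z|\ge2^JL^{-7dq}$.

Equip the range of $A$ with the norm $\|y\|_A=\min\{\|z\|_1:Az=y\}$. The points $A(x-z(x))$, for $x\in\mathcal Z$, have norm at most $3J$. They lie in an affine subspace of dimension at most $(G+1)q$.

For distinct $x,x'\in\mathcal Z$, the difference $x-x'$ is $4J$-sparse, and $4J\le k/K$. Stability gives $\|A(x-x')\|_A>2J/C'$. The corresponding points are therefore more than $J/C'$ apart.

Inside the affine span of these points, the balls of radius $J/(2C')$ around them are disjoint. They all lie in the ball of radius $6J+J/(2C')$ around any one of the points. Comparing volumes,

$$2^JL^{-7dq}\le|\mathcal Z|\le(12C'+1)^{(G+1)q}\le L^{(G+1)q}.$$

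Thus $J\le(7d+G+1)\,q\log L=\Gamma^{O(1)}q$. For large $B$, this contradicts (9). □

*Proof of Corollary 1.* We may assume that $n$ is large and $m\le n$. Any $k$ columns of $A$ are linearly independent, so $m\ge k$. For fixed $s$ we have $\Gamma=(\log L)^{\log s}$. The condition on $L$ in Theorem 1 therefore holds as soon as $L$ exceeds a constant. This can be arranged by adding zero rows, which multiplies $m$ by at most a constant. The condition on $k$ holds with $c=B\log s$. Finally, $1/((1/2+\delta)s)\ge2/s-2\delta$, and we rescale $\delta$. □

## 4 Deterministic lower bound for 0-1 matrices

For 0-1 matrices there is no rounding error, and Lemma 4 is enough.

*Proof of Theorem 2.* Give each column the word in $\{0,1,\dots,m\}^s$ that lists the positions of its ones, padded with zeros. Vectors with identical marginals then have identical sketches.

Put $\lambda=\log(2sL)$, $q=\lfloor k/(40s\lambda)\rfloor\ge1$ and $J=\lfloor k/2\rfloor$. Then $(m+1)/q\le160s\lambda L$, and

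$$sq\log\frac{2e(m+1)}q\le\frac k{40\lambda}\big(\log(160e)+2\lambda\big)<\frac k3\le J.$$

Suppose that $n\ge4^{s+6}k(160s\lambda L)^{s/2}$. Since $s\ge2$, this also gives $n\ge4(m+1)$. Lemma 4 then yields a set $\mathcal X$ with more than one element. So two different $k$-sparse vectors have the same sketch, which rules out exact recovery. □

## 5 Upper bounds

Both upper bounds use the usual random expander.

**Lemma 9.** *Let $s\ge3$ and $s/3\le a\le s$. There is an $s$-partite 0-1 matrix with $n$ columns and $O(ks(n/k)^{1/a})$ rows in which every $t\le2k$ columns meet at least $(s-a)t$ rows.*

*Proof.* Give each part $b=\lceil128k(n/k)^{1/a}\rceil$ rows, and let each column choose one row from each part independently and uniformly. Expose the $st$ choices of $t$ given columns one at a time. Each repeats an earlier row with probability at most $t/b$. So the probability that some $t$ columns have more than $at$ repeats is at most

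$$\binom nt2^{st}(t/b)^{at}\le\Big(e2^s\,\frac nt\,(t/b)^a\Big)^t.$$

Since $a\ge1$, the expression in parentheses is largest at $t=2k$. There it is at most $e2^{s-1}64^{-a}<1/4$. The sum of these probabilities over $t\ge1$ is less than one. □

*Proof of Theorem 3 (following the argument of [BGI+08]).* Apply Lemma 9 with $a=(1-\epsilon)s/2$. Let $v$ be $2k$-sparse, and list its support in decreasing order of magnitude. Let $c_j$ be the number of rows met both by the $j$-th column of the list and by an earlier one.

By Lemma 9, $c_1+\dots+c_t\le at$ for all $t$. Summation by parts gives $\sum_jc_j|v_j|\le a\|v\|_1$. In each row, bound the absolute value of the sum from below by that of the first term minus those of the later terms. This gives

$$\|Av\|_1\ge s\|v\|_1-2\sum_jc_j|v_j|\ge\epsilon s\|v\|_1.$$

The algorithm outputs a $k$-sparse $\hat x$ minimizing $\|A\hat x-Ax\|_1$. If $x^*$ is a best $k$-sparse approximation of $x$, then

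$$\epsilon s\|\hat x-x^*\|_1\le\|A(\hat x-x^*)\|_1\le2\|A(x-x^*)\|_1\le2s\,\mathrm{Err}_k(x).$$

Hence (1) holds with $C=1+2/\epsilon$. □

*Proof of Theorem 4 (perturbing an expander, as in [KDXH11]).* Apply Lemma 9 with $a=s-1$, and replace the ones by algebraically independent reals. By Hall's theorem, any set of at most $2k$ columns can be matched to distinct rows that they meet. The corresponding minor is a nonzero polynomial in the entries, so these columns are linearly independent. Thus different $k$-sparse vectors have different sketches. □

## 6 Further discussions

For growing $s$, Theorems 1 and 3 say that the optimal column sparsity is

$$(2\pm O(\delta))\,\frac{\log(n/k)}{\log(m/k)}$$

when $C\ge1+2/\delta$ and the parameters lie in the range of Theorem 1. That range excludes $m=\Theta(k\log(n/k))$. There [Nac10] gives the right order of magnitude, and the leading constant remains unknown.

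Theorem 1 uses only Definition 4. It therefore also applies to matrices with the $\ell_1$ restricted isometry property of any constant distortion, and to matrices allowing $\ell_2/\ell_1$ recovery.

Three questions remain. First, our lower bound loses a factor $(n/k)^\delta$ and needs $k$ to be at least polylogarithmic in $m/k$. We do not know how far either restriction can be relaxed. Second, the recovery algorithm of Theorem 3 searches over all supports, and we do not know a polynomial time algorithm with the same exponent. Third, Theorem 1 allows $C$ to be a small power of $m/k$, while Theorem 4 shows that the exponent changes for exact recovery. We expect that no polynomial approximation factor changes it.

**Conjecture 1.** For all fixed $s\ge3$, $a>0$ and $\delta>0$, the conclusion of Corollary 1 holds with $C=(n/k)^a$.
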